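# Finite horizon stochastic $H_\infty$ gain of particle systems with Poisson jumps: sharp corrections to the mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field bounded real lemma characterizes the gain $\gamma_\infty$ of a limiting equation. This paper determines how far the gain $\gamma_N$ of the corresponding $N$-particle system can lie from $\gamma_\infty>0$, when the noises are independent and the disturbance observes all of them. Suppose that the coefficients are Lipschitz and that, at the critical level, only the Riccati equation of the mean fails, through a simple pole of rank one. Then $\gamma_N^2=\gamma_\infty^2+\kappa N^{-1}\log N+O(N^{-1})$. The constant $\kappa$ is explicit, and it is positive on a nonempty open set of systems in every dimension. For arbitrary continuous coefficients the error is $O(N^{-1/2})$, and there is a scalar plant for which no controller improves this order. Finally, suppose that the noise is free of the disturbance and that the mean dynamics are time-invariant and controllable from the disturbance with index $k$. Then the error is $O(N^{-1})$ for $k=1$. Its worst-case order is exactly $N^{-1}\log N$ for $k=2$ and $N^{-(2k-1)/(4k-5)}$ for $k\ge3$.

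## I. Introduction

This paper asks how large a population must be before a mean-field $H_\infty$ guarantee applies to it. On a finite horizon $[0,T]$, let the state $x\in\mathbb R^n$, the disturbance $v$ and the output $z$ satisfy

$$
\begin{cases}
dx=(A\check x+B\check v+\hat A\bar x+\hat B\bar v)\,dt+(C\check x+D\check v+\hat C\bar x+\hat D\bar v)\,dW\\
\qquad\ +\displaystyle\int_G(E\check x+F\check v+\hat E\bar x+\hat F\bar v)\,\tilde N_p(d\theta,dt),\\
z=M\check x+\hat M\bar x,\qquad x(0)=0.
\end{cases}\tag{1}
$$

Here $\bar x=\mathbb Ex$ and $\check x=x-\bar x$, and likewise for $v$. The Brownian motion $W$ is independent of the compensated Poisson measure $\tilde N_p$, whose characteristic measure is $\nu$. Left limits are understood in the jump term.

The stochastic bounded real lemma goes back to Hinrichsen and Pritchard [2] and underlies stochastic $H_2/H_\infty$ control [3]. Mean-field versions appear in [4]–[6]. Han, Ji and Zhang [1] add Poisson jumps, writing $\hat A=A+\bar A$ and so on, with $\hat M=M$. They propose the resulting $H_2/H_\infty$ controller for interacting particle systems. Their theorems concern the limiting equation, which leaves open how accurate the guarantee is for $N$ particles.

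In linear quadratic team problems, the mean-field approximation costs $O(1/N)$ [7]. Finite-population Riccati equations with multiplicative noise are studied in [8]. Albi, Herty and Segala [9] obtain $H_\infty$ estimates for a multi-agent model with uncertain inputs and pass to its mean-field limit. We know of no earlier sharp rate for the gain itself. Regular perturbation of the Riccati equations does not give one, because the gain is exactly the level at which those equations break down.

We prove the following. The last row assumes that the mean dynamics are time-invariant.

| Assumption | $\gamma_N^2-\gamma_\infty^2$ | Theorem |
|---|---|---|
| Continuous coefficients | $O(N^{-1/2})$, attained | 1, 4 |
| Lipschitz coefficients; only the mean equation fails, by a simple rank-one pole | $\kappa N^{-1}\log N+O(N^{-1})$ | 2 |
| Noise free of $v$; controllability index $k$ | $O(N^{-1})$, $O(N^{-1}\log N)$, $O(N^{-\frac{2k-1}{4k-5}})$ for $k=1$, $k=2$, $k\ge3$; attained for $k\ge2$ | 3 |

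The logarithm in the second row comes from the disturbance-dependent noise allowed in [1], and it survives small changes of the coefficients. The examples for the other two rows are tuned so that both Riccati equations fail at the same level.

Section II formulates the problem and gives three lemmas. Section III states the finite-population corrections. Section IV proves a lower bound for all controllers, and Section V solves an example exactly. Section VI concludes, and the Appendixes contain the remaining proofs.

## II. Preliminaries

### A. Notations

A prime denotes transposition, $|\cdot|$ is the Euclidean or operator norm, and $|\xi|_R^2=\xi'R\xi$. All coefficients are deterministic and continuous in $t$, the jump coefficients being regarded as maps into $L^2(\nu)$. The positive constants $K,c$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $N$.

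For symmetric matrix functions $P,R$ and $\lambda>0$, put

$$
\begin{aligned}
\mathcal N_R(x,v)&=|Cx+Dv|_R^2+\int_G|Ex+Fv|_R^2\,d\nu,\\
\mathcal H(P,R)(x,v)&=x'\dot Px+2x'P(Ax+Bv)+|Mx|^2+\mathcal N_R(x,v)-\lambda|v|^2,\\
\Sigma(R)&=\lambda I-D'RD-\int_GF'RF\,d\nu .
\end{aligned}
$$

The same formulas with hatted coefficients define $\hat{\mathcal N}$, $\hat{\mathcal H}$ and $\hat\Sigma$.

Let $g(t)$ be the smallest eigenvalue of the Gramian $\Gamma(t)$, where $\dot\Gamma=\hat A\Gamma+\Gamma\hat A'+\hat B\hat B'$ and $\Gamma(0)=0$.

### B. Problem Formulation

For $2\le N<\infty$, the *particle system* consists of $N$ copies of (1), driven by independent noises, in which

$$
\bar x=\frac1N\sum_ix_i,\qquad \bar v=\frac1N\sum_iv_i,\qquad \check x_i=x_i-\bar x,\qquad \check v_i=v_i-\bar v .
$$

The $v_i$ are square integrable and predictable for the joint filtration. The case $N=\infty$ means (1) itself.

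Write $\epsilon=1/N$. Let $\langle\cdot\rangle$ denote expectation, combined with the average over $i$ when $N<\infty$. Set $\|v\|^2=\int_0^T\langle|v|^2\rangle dt$.

**Definition 1.** The gain $\gamma_N$ is the norm of the perturbation operator $\mathcal L_N:v\mapsto z$, and $\lambda_N=\gamma_N^2$.

We assume throughout that $\lambda_\infty>0$. The Riccati equations at level $\lambda$ are

$$
\begin{cases}
\max_v\mathcal H(P,R)(x,v)=0,\quad \max_v\hat{\mathcal H}(Q,R)(x,v)=0\quad\text{for all }x,\\
R=(1-\epsilon)P+\epsilon Q,\quad \Sigma(R)>0,\quad\hat\Sigma(R)>0,\quad P(T)=Q(T)=0 .
\end{cases}\tag{2}
$$

For $\epsilon=0$ and $\hat M=M$, these are the equations of [1, Lemma 4] with the signs of $P,Q$ reversed. When $\epsilon=0$, the equation for $P$ does not involve $Q$.

### C. Three Useful Lemmas

The first two lemmas adapt standard arguments from [1], [2], [8] and [10].

**Lemma 1.** Let $2\le N\le\infty$, let $P,Q$ be symmetric and $C^1$, and put $R=(1-\epsilon)P+\epsilon Q$. Along any trajectory, $V=\langle|\check x|_P^2+|\bar x|_Q^2\rangle$ satisfies

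$$
\dot V+\langle|z|^2-\lambda|v|^2\rangle=\big\langle\mathcal H(P,R)(\check x,\check v)+\hat{\mathcal H}(Q,R)(\bar x,\bar v)\big\rangle .\tag{3}
$$

**Lemma 2.** For $2\le N\le\infty$, equations (2) are solvable on $[0,T]$ iff $\lambda>\lambda_N$. In that case $|P|,|Q|\le K\lambda/(\lambda-\lambda_N)$. Every solution on an interval ending at $T$ has $P,Q\ge0$.

**Lemma 3.** For $0<\delta\le1$, let $(P^\delta,Q^\delta)$ solve (2) with $\epsilon=0$ and $\lambda=\lambda_\infty+\delta$. Then $|Q^\delta(t)|\le K/(\delta+g(t))$, and every particle system satisfies

$$
\|z\|^2\le(\lambda_\infty+\delta)\|v\|^2+\epsilon\int_0^T|Q^\delta|\,\big\langle\mathcal N_I(\check x,\check v)+\hat{\mathcal N}_I(\bar x,\bar v)\big\rangle dt.\tag{4}
$$

## III. Finite-Population Corrections to the Bounded Real Lemma

**Theorem 1.** For all $N\ge2$,

$$-KN^{-1}\le\lambda_N-\lambda_\infty\le KN^{-1/2}.$$

If $Q^\delta$ stays uniformly bounded as $\delta\downarrow0$, then $\lambda_N-\lambda_\infty=O(N^{-1})$.

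Slow convergence therefore requires $Q$ to blow up. The next condition describes the nondegenerate way in which this happens.

**Condition (H).** The coefficients are Lipschitz in $t$, and the following hold for $\epsilon=0$ and $\lambda=\lambda_\infty$.

1. The first equation of (2) has a solution $P_0$ on $[0,T]$, and $\Sigma(P_0)>0$, $\hat\Sigma(P_0)>0$ there.
2. The second equation has a solution $Q_0$ on $(0,T]$, and $\Pi=\lim_{t\downarrow0}tQ_0(t)$ exists and has rank one.

Under (H), let $S=-\partial_\lambda P$, evaluated at $\epsilon=0$ and $\lambda=\lambda_\infty$. Let $(m,w)$ be a nonzero solution on $(0,T]$ of

$$
\dot m=\hat Am+\hat Bw,\qquad w=\arg\max_v\hat{\mathcal H}(Q_0,P_0)(m,v),\qquad m(0+)=0 .\tag{5}
$$

The proof shows that $S\ge0$, that $(m,w)$ is unique up to a factor, and that $w$ extends continuously to $t=0$ with $w(0)\ne0$.

**Theorem 2.** Under (H),

$$
\lambda_N=\lambda_\infty+\kappa\,\frac{\log N}{N}+O\Big(\frac1N\Big),\qquad
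\kappa=\frac{|\hat D(0)w(0)|_\Pi^2+\int_G|\hat F(0,\theta)w(0)|_\Pi^2\,\nu(d\theta)}{\int_0^T\big(|w|^2+\hat{\mathcal N}_S(m,w)\big)dt}.
$$

When $\kappa>0$, the mean-field lemma thus underestimates the gain of every sufficiently large population.

**Proposition 1.**

(a) Among systems with Lipschitz coefficients, those satisfying (H) with $\kappa>0$ form an open set for the uniform norm. For every $n$, this set contains a system with constant coefficients and $\hat M=M$.

(b) Let $x,v,z$ be scalar and the coefficients constant, with $\hat B\hat M\ne0$ and $\hat B(\hat C\hat D+\int_G\hat E\hat F\,d\nu)\ge0$. Suppose that for $\epsilon=0$ and $\lambda=\lambda_\infty$ the first equation of (2) is solvable on $[0,T]$ with $\Sigma>0$. Then (H) holds, and $\kappa>0$ iff $(\hat D,\hat F)\neq0$.

When the noise does not contain $v$, the worst case depends on how quickly the disturbance can steer the mean. Define

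$$
r_1(N)=\frac1N,\qquad r_2(N)=\frac{\log N}N,\qquad r_k(N)=N^{-\frac{2k-1}{4k-5}}\quad(k\ge3).
$$

**Theorem 3.** Suppose that $D,\hat D,F,\hat F$ vanish and that $g(t)\ge ct^{2k-1}$ on $[0,T]$ for an integer $k\ge1$. Then

$$|\lambda_N-\lambda_\infty|\le Kr_k(N).$$

For every $k\ge2$, there is such a system with $\lambda_N-\lambda_\infty\ge c\,r_k(N)$ for all large $N$. It has $n=k$, constant coefficients, $\hat M=M$, a scalar disturbance and one Poisson process.

For constant $\hat A,\hat B$, the hypothesis on $g$ holds whenever $[\hat B,\hat A\hat B,\dots,\hat A^{k-1}\hat B]$ has rank $n$ [11]. The exponents $5/7,\,7/11,\,9/15,\dots$ decrease to $1/2$.

## IV. Stochastic $H_2/H_\infty$ Control

Let $u^*=K_2x+\tilde K_2\mathbb Ex$ be an $H_2/H_\infty$ control at level $\gamma$ in the sense of [1], with continuous gains. Implement it with the empirical mean in place of $\mathbb Ex$. The closed loop has the form (1), with margin $\Delta=\gamma^2-\gamma_\infty^2>0$.

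By Theorem 1, the particle system meets the level $\gamma$ once $N>K\Delta^{-2}$, where $K$ depends on the closed loop. For a fixed closed loop satisfying (H) with $\kappa>0$, Theorem 2 shows that the required population is asymptotic to $\kappa\Delta^{-1}\log(1/\Delta)$ as $\Delta\downarrow0$.

In general, no other design can improve the order $\Delta^{-2}$. Take $T=1$, a Poisson process of rate one, $b_2\ge0$ and $b_1=(b_2^2+\pi^2/4)^{1/2}$. Consider the scalar plant

$$
dx=(b_2\bar u+b_1\bar v)\,dt+\check v\,d\tilde N_p,\qquad z=(x,u)',\qquad x(0)=0.\tag{6}
$$

**Theorem 4.** In the mean-field model (6), linear feedback achieves every level $\gamma>1$. For $N$ particles there is a number

$$\lambda_N^*=1+\frac{\sqrt2}{b_1\sqrt N}+O\Big(\frac1N\Big)$$

with the following properties.

1. If $\gamma^2>\lambda_N^*$, a linear feedback of $\bar x$ achieves gain less than $\gamma$.
2. If $\gamma^2<\lambda_N^*$, there is one disturbance $v$ such that $\|z\|>\gamma\|v\|$ for every square integrable predictable control $(u_1,\dots,u_N)$.

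*Proof.* For $\lambda=1+\delta>1$, the equation

$$-\dot q=1+(b_1^2/\lambda-b_2^2)q^2,\qquad q(1)=0$$

has a solution on $[0,1]$, decreasing in both $t$ and $\lambda$. For small $\delta$, put $\omega^2=b_1^2/\lambda-b_2^2$. Then

$$q(0)=\frac{\tan\omega}{\omega}=\frac2{b_1^2\delta}+O(1).$$

Hence, for $\epsilon>0$, the equation $\lambda=1-\epsilon+\epsilon q(0)$ has a unique root $\lambda_N^*>1$, and this root has the stated expansion.

*Sufficiency.* With $u=-b_2q\bar x$, the closed-loop equations (2) are solved by $P=1-t$ and $Q=q$. Their positivity conditions reduce to $\lambda>1-\epsilon+\epsilon q(0)$. Lemma 2 gives part 1, and for $\epsilon=0$ it gives the mean-field assertion.

*Necessity.* It suffices to treat $1<\lambda<\lambda_N^*$. Choose real numbers $\xi_i$ with average zero and mean square one, and put $v_i=\xi_i/\sqrt h$ on $(0,h]$. Whatever the control,

$$
\langle\check x(h)^2\rangle=1-\epsilon,\qquad \bar x(h)=\zeta+b_2\int_0^h\bar u\,dt,\qquad \mathbb E\zeta^2=\epsilon,
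$$

where $\zeta$ is the average of the stochastic integrals.

On $(h,1]$, let $\dot m=(b_1^2/\lambda-b_2^2)qm$ with $m(h)=\zeta$. Set $\phi=qm$ and $v_i=b_1\phi/\lambda$. This disturbance does not depend on $u$, and it leaves $\check x$ constant after time $h$.

We have $\dot\phi=-m$ and $\phi(1)=0$. Use the inequalities $\bar x^2\ge2m\bar x-m^2$ and $\bar u^2\ge-2b_2\phi\bar u-b_2^2\phi^2$, and integrate by parts. This gives

$$
\int_h^1(\bar x^2+\bar u^2-\lambda\bar v^2)\,dt\ge2q(h)\zeta\bar x(h)-q(h)\zeta^2 .
$$

Add $\int_0^h\bar u^2dt$ and complete the square. Including the output $\check x$ on $(h,1]$ and the disturbance energy on $(0,h]$, we obtain for every control

$$
\|z\|^2-\lambda\|v\|^2\ge(1-h)(1-\epsilon)+\epsilon\big(q(h)-hb_2^2q(h)^2\big)-\lambda .
$$

As $h\downarrow0$, the right side tends to $1-\epsilon+\epsilon q(0)-\lambda>0$. ∎

**Remark 1.** For $b_2=0$ and $u=0$, we get $\lambda_\infty=1$ and $\lambda_N=\lambda_N^*$. So the upper bound in Theorem 1 is attained. In this case $u^*=0$ solves the $H_2/H_\infty$ problem of [1] for every $\gamma>1$. The population needed to meet that level is asymptotic to $8\pi^{-2}(\gamma^2-1)^{-2}$ as $\gamma\downarrow1$.

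## V. An Explicit Example

Theorem 2 can be checked directly on the system

$$dx=\bar v\,dt+\bar v\,d\tilde N_p,\qquad z=\bar x,\qquad T=1,$$

with jump rate one. Here $P=0$ and $-\dot Q=1+Q^2/(\lambda-\epsilon Q)$. By Lemma 2, $\lambda=\lambda_N$ is determined by

$$
1=\int_0^{\lambda/\epsilon}\frac{\lambda-\epsilon Q}{\lambda-\epsilon Q+Q^2}\,dQ
=\frac\pi2\sqrt\lambda-\epsilon\Big(\log\frac{\sqrt\lambda}{\epsilon}+\frac12\Big)+O(\epsilon^2).
$$

Therefore

$$\gamma_N=\frac2\pi\Big(1+\frac{\log N}N\Big)+O\Big(\frac1N\Big).$$

In the notation of Theorem 2, $\Pi=\lambda_\infty=4/\pi^2$, $S=0$ and $w=\cos(\pi t/2)$. Hence $\kappa=8/\pi^2$, which agrees.

## VI. Conclusion

The mean-field bounded real lemma predicts the gain of $N$ particles to within $O(N^{-1/2})$, and no controller can improve this order in general. An $O(1/N)$ estimate already fails on an open set of systems, where the leading correction is $\kappa N^{-1}\log N$. We have not shown that (H) is generic among systems whose mean equation fails first. Disturbances restricted to each particle's own noise are also not treated.

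## Appendixes

### Proof of Lemma 1

Write $V=\langle|x|_P^2+|\bar x|^2_{Q-P}\rangle$ and apply Itô's formula. For finite $N$, the martingale part of $\bar x$ is an average of $N$ orthogonal martingales. For $N=\infty$ it vanishes. The noise therefore receives the weight $P+\epsilon(Q-P)=R$. All cross terms between $(\check x,\check v)$ and $(\bar x,\bar v)$ average to zero. ∎

Taking $P=Q=I$ and using Gronwall's inequality gives the usual estimates, uniformly in $N$. In particular, $\|x\|\le K\|v\|$ when $x(0)=0$.

### Proof of Lemma 2

*Sufficiency.* If (2) is solvable at $\lambda$, continuous dependence makes it solvable at some $\lambda'<\lambda$. Integrating (3) gives $\lambda_N\le\lambda'$.

*Necessity.* Let the solution exist on $[t,T]$ with $t>0$, and start the system at time $t$ from an $\mathcal F_t$-measurable state $\xi$. By (3),

$$
\langle|\check\xi|^2_{P(t)}+|\bar\xi|^2_{Q(t)}\rangle=\max_v\int_t^T\langle|z|^2-\lambda|v|^2\rangle ds.\tag{7}
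$$

Taking $\check\xi=0$ or $\bar\xi=0$ isolates either matrix. The choice $v=0$ shows that $P,Q\ge0$.

Now let $\delta=\lambda-\lambda_N>0$. By linearity, $\|z\|\le\gamma_N\|v\|+K\langle|\xi|^2\rangle^{1/2}$ on $[t,T]$. So (7) yields $|P|,|Q|\le K\lambda/\delta$.

Next start from zero at time $t$. Use a bounded $\mathcal F_t$-measurable disturbance $\xi$ on $(t,t+h]$, followed by the maximizing feedback. Then (3) gives

$$
-h\langle|\check\xi|^2_{\Sigma}+|\bar\xi|^2_{\hat\Sigma}\rangle+o(h)=\|z\|^2-\lambda\|v\|^2\le-\delta h\langle|\xi|^2\rangle .
$$

Thus $\Sigma,\hat\Sigma\ge\delta I$. The solution stays in a compact part of the domain of (2), so it extends to $[0,T]$. ∎

### Proof of Lemma 3

Lemma 2 gives $|Q^\delta|\le K/\delta$. If $g(t)>0$, a deterministic disturbance of energy at most $|\xi|^2/g(t)$ steers the mean from $0$ to $\xi$ at time $t$. Integrating (3) over $[0,t]$ then gives

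$$\xi'Q^\delta(t)\xi\le(\lambda_\infty+1)|\xi|^2/g(t).$$

The two bounds together prove the first assertion.

For (4), apply (3) to the particle system with the pair $(P^\delta,Q^\delta)$, and use $R\le P^\delta+\epsilon|Q^\delta|I$. ∎

### Proof of Theorem 1

By (4),

$$\lambda_N\le\lambda_\infty+\delta+K\epsilon\sup_t|Q^\delta(t)|.$$

Take $\delta=\sqrt\epsilon$ in general, and let $\delta\downarrow0$ in the bounded case.

For the lower bound, solve (2) at any $\lambda>\lambda_N$. Apply (3), with this pair $(P,Q)$, to the mean-field system whose noise coefficients are multiplied by $\sqrt{1-\epsilon}$. Since $(1-\epsilon)P\le R$, the squared gain of that system is at most $\lambda$. By Gronwall's inequality, its perturbation operator differs from $\mathcal L_\infty$ by $O(\epsilon)$ in norm. ∎

### Proof of Theorem 2

We remove the pole by a change of variable, follow the solution backward until $Q$ has size of order $N$, and locate the time at which this happens. Write $\ell=\epsilon\log(1/\epsilon)$, and note that $\ell^2=O(\epsilon)$.

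**Step 1: Removing the pole.** The equation for $Q$ has the form

$$-\dot Q=\mathsf A'Q+Q\mathsf A+\mathsf C+Q\mathsf BQ,\qquad \mathsf B=\hat B\hat\Sigma^{-1}\hat B'.$$

Its coefficients are Lipschitz in $t$ and smooth in $(R,\lambda)$ near $(P_0,\lambda_\infty)$. The matrix $Y=(I+Q)^{-1}$ satisfies

$$
\dot Y=Y\mathsf A'(I-Y)+(I-Y)\mathsf AY+Y\mathsf CY+(I-Y)\mathsf B(I-Y),\qquad Y(T)=I.\tag{8}
$$

Equivalently, with $x=Yy$,

$$
y'\dot Yy=\max_v\big\{2(y-x)'(\hat Ax+\hat Bv)+|\hat Mx|^2+\hat{\mathcal N}_R(x,v)-\lambda|v|^2\big\}.\tag{9}
$$

The solution $Y_0=(I+Q_0)^{-1}$ is bounded, so it extends to $[0,T]$ with a Lipschitz derivative. Each zero eigenvalue of $Y_0(0)$ produces an eigenvalue of $tY_0(t)^{-1}$ that is bounded away from zero. By (H), the kernel of $Y_0(0)$ is therefore spanned by a single unit vector $e$. Moreover, the smallest eigenvalue of $Y_0(t)$ is $at+O(t^2)$, where

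$$a=e'\dot Y_0(0)e=e'\mathsf B(0)e>0,\qquad \Pi=ee'/a.$$

In particular $\hat B(0)'e\ne0$, and $Y_0(t)\ge ctI$ on $[0,T]$.

**Step 2: The first variation.** The linearization of (8) in $Y$ at $Y_0$ is $Z\mapsto\mathsf LZ+Z\mathsf L'$, where

$$\mathsf L=(I-Y_0)(\mathsf A-\mathsf B)+Y_0(\mathsf C-\mathsf A').$$

If $\dot y=-\mathsf L'y$, then $m=Y_0y$ satisfies $\dot m=(\mathsf A+\mathsf BQ_0)m$. This is the differential equation in (5), and all its solutions arise in this way. The condition $m(0+)=0$ means $y(0)\in\mathbb Re$, which gives uniqueness up to a factor.

Normalize by $y(0)=e$. Then $w$ is the maximizer in (9). It is Lipschitz, and $w(0)=\hat\Sigma^{-1}\hat B(0)'e\neq0$.

For $\epsilon=0$, formula (7) restricted to centered states and disturbances shows that $P$ is nonincreasing in $\lambda$. So $S\ge0$, and the denominator $\beta$ of $\kappa$ is positive.

Let $\lambda=\lambda_\infty+\delta$ and $Z=Y-Y_0$. By (9), the first variation of $y'\dot Yy$ in $(R,\lambda)$ is $\hat{\mathcal N}_{R-P_0}(m,w)-\delta|w|^2$. As long as $Z$, $R-P_0$ and $\delta$ are small, Taylor's formula gives

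$$
(y'Zy)(t)=\int_t^T\Big[\delta|w|^2-\hat{\mathcal N}_{R-P_0}(m,w)+O\big(|Z|^2+|R-P_0|^2+\delta^2\big)\Big]ds.\tag{10}
$$

**Step 3: Estimates up to an exit time.** Assume that $|\delta|\le(\kappa+1)\ell$ and that $\epsilon$ is small. All constants below are uniform in such $\delta$. Let $\mu=1/(1+|Q|)$ be the smallest eigenvalue of $Y$.

For a small fixed $\eta>0$, let $[t_*,T]\subset[0,T]$ be the largest interval on which (2) has a solution with

$$\epsilon/\mu\le\eta,\qquad |P-P_0|+|Z|\le\eta.\tag{11}$$

These inequalities keep $Q$ finite and $\Sigma,\hat\Sigma$ uniformly positive. Hence the interval is closed. If $t_*>0$, one of the two inequalities is an equality at $t_*$.

For $t$ below a small $t_0$, the eigenvalue $\mu$ is simple and the other eigenvalues of $Y$ are bounded away from zero. Its unit eigenvector is $f=e+O(t+|Z|)$, and

$$
\dot\mu=f'\dot Yf=a+O(t+|Z|+|R-P_0|+|\delta|),\qquad Q=ff'/\mu+O(1).\tag{12}
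$$

Fix $t_0$, and then $\eta$, so small that within $[t_*,T]$ we have $\dot\mu\ge a/2$ for $t\le t_0$ and $\mu\ge c$ for $t\ge t_0$. Then

$$\mu(t)\ge c(\epsilon+t-t_*)\quad\text{on }[t_*,T].\tag{13}$$

Consequently $J(t):=\int_t^T(\epsilon/\mu)\,ds\le K\ell$.

The mean-field solution of the first equation at level $\lambda$ is $P_0-\delta S+O(\delta^2)$. Since $|R-P|\le K\epsilon/\mu$, Gronwall's inequality shows that $P$ differs from this solution by $O(J)$. Hence, using Gronwall's inequality again in (8),

$$
R-P_0=-\delta S+\epsilon Q+O(J+\epsilon),\qquad |P-P_0|+|Z|\le K\ell .\tag{14}
$$

The second inequality in (11) is therefore strict. So either $t_*=0$ or $\mu(t_*)=\epsilon/\eta$. Since $Y_0(t)\ge ctI$, in both cases $t_*\le K\ell$. With (13), and Fubini's theorem for the term $J$, this gives

$$
\int_{t_*}^T\Big[\frac{\epsilon^2}{\mu^2}+\frac{\epsilon(t+\ell)}\mu+J\Big]dt\le K\epsilon .\tag{15}
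$$

**Step 4: An equation for the exit time.** The numerator of $\kappa$ equals $\beta\kappa$, and $ee'=a\Pi$. So (12) and (14) give

$$\hat{\mathcal N}_Q(m,w)=\frac{a\beta\kappa+O(t+\ell)}{\mu}+O(1).$$

Substitute this and (14) into (10), and use (15):

$$(y'Zy)(t_*)=\beta\delta-a\beta\kappa J(t_*)+O(\epsilon).$$

First-order perturbation of the simple zero eigenvalue of $Y_0(0)$ gives

$$\mu(t_*)=at_*+(y'Zy)(t_*)+O(\ell^2).$$

Finally, multiply the first formula in (12) by $\epsilon/\mu$ and integrate over $[t_*,t_0]$. By (15),

$$aJ(t_*)=\epsilon\log\big(1/\mu(t_*)\big)+O(\epsilon).$$

Write $\mu(t_*)=\epsilon\rho$, so that $\rho\ge1/\eta$. The last three formulas combine to

$$
\beta(\delta-\kappa\ell)=\epsilon(\rho-\beta\kappa\log\rho)-at_*+O(\epsilon).\tag{16}
$$

**Step 5: The two bounds.** Let $\Lambda$ be a large constant. For small $\epsilon$, both values $\delta=\kappa\ell\pm\Lambda\epsilon$ are covered by Step 3.

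Take $\delta=\kappa\ell+\Lambda\epsilon$. If $t_*>0$, then $\rho=1/\eta$, and (16) gives $\beta\Lambda\le K$. For large $\Lambda$ we must therefore have $t_*=0$. Lemma 2 yields

$$\lambda_N<\lambda_\infty+\kappa\ell+\Lambda\epsilon.$$

Take $\delta=\kappa\ell-\Lambda\epsilon$. The function $\rho-\beta\kappa\log\rho$ is bounded below, so (16) gives $at_*\ge(\beta\Lambda-K)\epsilon$. In particular $t_*>0$, and so $Q(t_*)\ge(\eta/\epsilon-1)ff'$.

Suppose that the solution extended to $[0,T]$. Apply the constant disturbance $v_i=\hat B(0)'e$ on $[0,t_*]$. Then

$$\mathbb E\bar x(t_*)=t_*\hat B(0)\hat B(0)'e+O(t_*^2).$$

By Jensen's inequality and (3),

$$c\,t_*^2/\epsilon\le V(t_*)\le Kt_* .$$

This forces $t_*\le K\epsilon$, a contradiction for large $\Lambda$. Lemma 2 now gives $\lambda_N\ge\lambda_\infty+\kappa\ell-\Lambda\epsilon$. ∎

### Proof of Proposition 1

(a) Set $\epsilon=0$. Near a system satisfying (H), and for $\lambda$ near $\lambda_\infty$, the equation for $P$ and equation (8) have solutions on $[0,T]$. These solutions, and their derivatives in $t$ and $\lambda$, depend continuously on the data. Let $\mu$ be the smallest eigenvalue of $Y$.

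At the given system, $\dot\mu(0)=a>0$, and (10) gives $\partial_\lambda\mu(0)=\beta>0$. Each nearby system therefore has a nearby level at which $\mu(0)=0$ is a simple eigenvalue, $\dot\mu(0)>0$, and $Y>0$ on $(0,T]$. Equations (2) fail at this level and are solvable just above it. By Lemma 2 it is the critical level, so (H) holds. The constant $\kappa$ also depends continuously on the data.

For nonemptiness, let $e_1,\dots,e_n$ be the standard basis. Take $T=1$, $M=\hat M=I$, $\hat B=e_1$, and all other coefficients zero. Then $\lambda_\infty=4/\pi^2$ and

$$Q_0=\operatorname{diag}\Big(\tfrac2\pi\cot\tfrac{\pi t}2,\ 1-t,\ \dots,\ 1-t\Big),$$

so (H) holds. Taking $\hat D$ or $\hat F$ to be a small nonzero multiple of $e_1$ preserves (H) and makes $\kappa>0$.

(b) By continuity, $\hat\Sigma(P_0)\ge0$. Suppose that it vanishes at some $t_1$, necessarily with $t_1<T$, and fix $t_2\in(t_1,T)$. At level $\lambda_\infty+\delta$ we have $\hat\Sigma\le K(\delta+t-t_1)$ for $t\ge t_1$. The sign assumption gives

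$$-\dot Q\ge2\hat AQ+\hat M^2+\hat B^2Q^2/\hat\Sigma.$$

Thus $Q(t_2)\ge c$, and $\frac d{dt}Q^{-1}\ge2\hat AQ^{-1}+\hat B^2/\hat\Sigma$. Integration yields $\int_{t_1}^{t_2}\hat\Sigma^{-1}dt\le K$, which fails as $\delta\downarrow0$. So the first part of (H) holds.

Lemma 3 gives $Q^\delta\le K/t$, so $Q_0$ exists on $(0,T]$. By Lemma 2 it is unbounded. Hence $Y_0(0)=0$, and (8) gives $\dot Y_0(0)=\hat B^2/\hat\Sigma>0$. This is the second part of (H). The assertion about $\kappa$ follows from its formula. ∎

### Proof of Theorem 3

*Upper bound.* Since the noise does not contain $v$,

$$\frac d{dt}\langle|x|^2\rangle\le K\langle|x|^2\rangle+K\langle|x|^2\rangle^{1/2}\langle|v|^2\rangle^{1/2}.$$

It follows that

$$\langle|x(t)|^2\rangle^{1/2}\le K\int_0^t\langle|v|^2\rangle^{1/2}ds.\tag{17}$$

In particular $\|\mathcal L_N(\mathbf 1_{[0,t]}v)\|\le K\sqrt t\,\|v\|$. By duality, $\|\mathbf 1_{[0,t]}\mathcal L_N^*y\|\le K\sqrt t$ whenever $\|y\|=1$. For the disturbance $v=\mathcal L_N^*y$, inequality (17) then gives $\langle|x(t)|^2\rangle\le Kt^2$.

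Insert this disturbance in (4) and take the supremum over $y$:

$$
\lambda_N^2\le(\lambda_\infty+\delta)\lambda_N+K\epsilon\,\Theta(\delta),\qquad \Theta(\delta)=\int_0^T\frac{t^2\,dt}{\delta+t^{2k-1}} .
$$

As $\lambda_\infty>0$, we get $\lambda_N-\lambda_\infty\le\delta+K\epsilon\,\Theta(\delta)$. For small $\delta$,

$$
\Theta(\delta)\asymp\begin{cases}1,&k=1,\\ \log(1/\delta),&k=2,\\ \delta^{-(2k-4)/(2k-1)},&k\ge3.\end{cases}\tag{18}
$$

Choose $\delta=r_k(N)$. Theorem 1 supplies the bound in the other direction.

*Lower bound.* Let $n=k\ge2$ and $T=1$. Let $A_0$ be the shift given by $A_0e_j=e_{j+1}$ and $A_0e_n=0$. Put

$$\psi(t)=\exp(tA_0)e_1,\qquad U(t)=\int_0^t\psi\psi'\,ds,\qquad L=U(1)^{-1},$$

and define

$$
\hat A=A_0+e_1e_1'L,\qquad \hat B=e_1,\qquad M=\hat M=\psi(1)'L,\qquad B=\frac{\pi M'}{2|M|^2}.
$$

The pair $(\hat A,\hat B)$ is controllable, so $g(t)\ge ct^{2n-1}$.

The number $Me_1=\psi(1)'L\psi(0)$ is the value at $(1,0)$ of the reproducing kernel for polynomials of degree less than $n$ in $L^2[0,1]$. In the Legendre basis it equals

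$$\sum_{j=0}^{n-1}(-1)^j(2j+1)=(-1)^{n-1}n\ne0.$$

Hence there is a vector $\xi$ with $M\xi=0$ and $\xi_n=1$. Use a Poisson process of rate one with $E=\xi M$, and set all remaining coefficients to zero.

The equation for $Q$ does not involve $P$ or $\epsilon$. From $\psi\psi'=\dot U=A_0U+UA_0'+e_1e_1'$ we obtain

$$M'M=LA_0+A_0'L+Le_1e_1'L.$$

Therefore $X=(Q+L)^{-1}$ satisfies

$$
\dot X=A_0X+XA_0'+e_1e_1'-(1-\lambda^{-1})(I-XL)e_1e_1'(I-LX),\qquad X(1)=U(1).\tag{19}
$$

By uniqueness, $P=pM'M$, where

$$-\dot p=1+\frac{\pi^2}{4\lambda}p^2+\epsilon\,\xi'Q\xi,\qquad p(1)=0.\tag{20}$$

For $\lambda=1$ and $\epsilon=0$, the solutions on $(0,1]$ are $Q=U^{-1}-L$ and $p=\frac2\pi\cot\frac{\pi t}2$. Apply (3) to disturbances vanishing near $t=0$. These are dense, so $\lambda_\infty\le1$. Since $Q$ blows up at $t=0$, Lemma 2 gives $\lambda_N\ge1$ for all $N\le\infty$. Thus $\lambda_\infty=1$.

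Now let $\lambda=1+\delta>\lambda_N$ with $\delta$ small, which Theorem 1 permits for large $N$. By (19), $X=U+O(\delta)$ on $[0,1]$. The Cauchy–Schwarz inequality then gives

$$
\xi'Q\xi\ge\frac1{X_{nn}}-\xi'L\xi\ge\frac c{\delta+t^{2n-1}}-K .
$$

By (20) and completion of the square,

$$
\frac d{dt}\Big(p\sin^2\frac{\pi t}2\Big)\le\lambda\cos^2\frac{\pi t}2-(1+\epsilon\,\xi'Q\xi)\sin^2\frac{\pi t}2 .
$$

The left side integrates to zero over $[0,1]$. Since $\sin(\pi t/2)\ge t$,

$$\frac\delta2\ge\epsilon\int_0^1t^2\,\xi'Q\xi\,dt\ge\epsilon\big(c\,\Theta(\delta)-K\big).$$

For $k\ge2$, $\Theta(\delta)\to\infty$ as $\delta\downarrow0$, so $\delta\ge c\epsilon\,\Theta(\delta)$. By (18), $\delta\ge c\,r_k(N)$. Letting $\delta\downarrow\lambda_N-1$ completes the proof. ∎
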